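\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Counting Proof of the Utility--Delay Tradeoff for Peer Offloading in Mobile Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peer offloading lets the base stations of an edge network process each other's tasks.
For independent Bernoulli arrivals and concave, non-decreasing utilities of bounded slope, He and Wang showed that an online algorithm meets long-term energy budgets, keeps every waiting time below $O(V)$, and comes within $O(1/V)$ of the optimal utility, where $V$ is a tunable parameter.
We give a shorter, self-contained proof of this theorem for the same algorithm.
The Lyapunov drift of the waiting times is replaced by counting the backlog in two ways, and no randomized comparison policy is needed.
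The constant in the utility gap is explicit and independent of the arrival rates.
The algorithm uses these rates in one update. We show that the same long-run guarantee holds when they are replaced by delayed empirical averages, and that the gap is $O(1/\sqrt V)$ when they are replaced by single delayed observations, as He and Wang proposed.
\end{abstract}

\section{Introduction}
\label{section:introduction}
\IEEEPARstart{M}{obile} edge computing places servers at base stations (BSs), close to the users who submit tasks.
Each server is small and has an energy budget, so a busy BS benefits from handing tasks to an idle one.
Real-time applications ask more of such peer offloading than a good average delay: they need a bound on the delay of every task.

He and Wang \cite{he} gave an online algorithm with such a bound.
Their main theorem \cite[Theorem 3]{he} states that all queues and waiting times are $O(V)$ on every sample path, while the utility of the throughput is within $B/V$ of the optimum for a constant $B$.
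The queue bounds are easy. The utility bound is harder, because the algorithm weighs a queue by the age of its oldest task, and a departure lowers this age by a random inter-arrival time.

The proof in \cite{he} follows Neely \cite{neely2013}.
It writes a recursion for the age and puts the squared age, weighted by the arrival rate, into a Lyapunov function.
To bound the conditional drift, it needs the next inter-arrival time to be independent of the state and the decisions, and it needs two moments of that time.
The drift is then compared with that of an optimal randomized policy, whose existence is quoted from earlier work.

In this paper we observe that the jumps of the age need not be tracked.
Summed over time, the product of age and departures is the total waiting time of the departed tasks, so it is at most the summed backlog.
The expected backlog, in turn, is at most one plus the arrival rate times the expected age.
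Nothing else about the ages is needed for the utility bound.
Our contributions are the following.

(1) We prove all the conclusions of \cite[Theorem 3]{he}, under its assumptions (Section \ref{section:system}), from one deterministic inequality and the count just described.
The proof uses no inter-arrival times, conditional drift or comparison policy, and it quotes no result from queueing theory or network optimization.

(2) The proof gives a bound for every finite horizon, with an explicit $B$ that is independent of the arrival rates.
In \cite{he}, $B$ is left implicit and must cover a term that is unbounded as an arrival rate tends to zero.

(3) When the rates are unknown, \cite{he} substitutes a delayed observation and states, with the proof omitted, a bound on the gap that does not vanish as $V\to\infty$.
We prove a gap of $O(1/\sqrt V)$ for that rule, and of $B/V$ for a delayed empirical average.

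Section \ref{section:related} discusses earlier work and Section \ref{section:system} fixes the model.
Section \ref{section:analysis} recalls the algorithm and analyzes it.
Section \ref{section:unknown} treats unknown rates, and Section \ref{section:conclusion} closes with an open question.

\section{Related Works}
\label{section:related}
Scheduling by head-of-line age goes back to the oldest-cell-first rule for packet switches, which McKeown et al.\ \cite{mckeown} proved stable with a quadratic Lyapunov function and a linear programming argument.
Neely \cite{neely2013} added packet dropping and utility maximization and obtained deterministic delay bounds.
He and Wang \cite{he} adapted his method to peer offloading with energy constraints.
These last two papers are the closest to ours, and their drift argument is the only earlier proof of the theorem that we know.

A second line of work uses fluid limits, in which the backlog equals the arrival rate times the head-of-line age \cite{andrews,ji}.
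It proves stability, but the scaling discards the bounded terms that determine a $B/V$ gap.
Our Lemma \ref{lemma:count} rests on an exact finite-time version of that relation.

Both halves of our count are classical ideas.
Equating summed waiting times with summed backlog is the usual argument for Little's law \cite{little}.
Viewing the backlog of a first-in-first-out (FIFO) queue as the arrivals during a waiting time underlies the distributional form of that law \cite{haji,bertsimas}, and we take its expectation as in the proof of Wald's identity.
What we add is their use in place of the drift analysis.
The other steps are standard.
We telescope the two virtual queues along a sample path as in \cite{neely2010}, and the rate constraints, the queue bounds and the final use of Jensen's inequality follow \cite{he,neely2013}.
All of them are proved below.

\section{System Model}
\label{section:system}
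There are $N$ BSs, and time is divided into slots $t=0,1,\dots$.
In slot $t$, BS $n$ receives $A_n(t)\in\{0,1\}$ tasks, which are in its queue from slot $t+1$ on.
The variables $A_n(t)$ are independent over $n$ and $t$, with mean $\lambda_n$.
The backlog at the start of slot $t$ is $Q_n(t)$, and $Q_n(0)=0$.
Tasks move between BSs instantly.
This is the problem called $P_r$ in \cite{he}, for which the main theorem is stated.

In each slot BS $n$ drops $D_n(t)\in\{0,1\}$ tasks and is either active or idle, $\mu_n(t)\in\{0,1\}$.
An active BS can process one task.
The energy consumed is
\[
e_n(t)=e^0_n+\Delta_n\mu_n(t),\qquad \Delta_n=e^1_n-e^0_n>0,
\]
and the budget per slot is $E_n\in[e^0_n,e^1_n]$.
(A smaller budget is infeasible, and a larger one is equivalent to $e^1_n$.)
The throughput over $T$ slots is
\[
\bar y_n(T)=\lambda_n-\frac1T\sum_{t<T}\E[D_n(t)].
\]
The utility is $g(\bm y)=\sum_n g_n(y_n)$, where $g_n$ is concave and non-decreasing on $[0,1]$ with right derivative at most $\nu_n$.
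A policy is feasible if its time-average expected backlog is finite, its time-average expected energy at each BS is at most $E_n$, and its long-run throughputs lie in the domain $[0,1]$.
Let $g^*$ be the supremum of the utilities of feasible policies.

We need only one fact about $g^*$: there is a point $(\bm y,\bm x)\in[0,1]^{2N}$ with $g(\bm y)\ge g^*$ and
\begin{equation}
\sum_n y_n=\sum_n x_n,\quad y_n\le\lambda_n,\quad e^0_n+\Delta_nx_n\le E_n.
\label{eq:rates}
\end{equation}
Indeed, given a feasible policy, let $\lambda_n-y_n$ and $x_n$ be the expected rates at which BS $n$ actually drops and processes tasks.
Take these limits along horizons on which they exist and the expected backlog stays bounded.
Conservation of tasks gives the equation in \eqref{eq:rates}, the inequalities are immediate, and $y_n$ is at least the throughput of the policy.
Hence a maximizer of $g(\bm y)$ on the compact set \eqref{eq:rates} has $g(\bm y)\ge g^*$.
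We fix this point from now on.

\section{The Algorithm and Its Analysis}
\label{section:analysis}

\subsection{Virtual Queues and Decisions}
We recall the algorithm of \cite{he}.
Each queue is FIFO, and a task stays in its original queue until it is processed or dropped.
Let $H_n(t)=t-s$ if the oldest task in queue $n$ arrived in slot $s$, and $H_n(t)=0$ if the queue is empty.
Extend $g_n$ to a function $\widehat g_n$ on the real line, with slope $\nu_n$ to the left of $0$ and slope $0$ to the right of $1$.
Then $\widehat g_n$ is concave, non-decreasing and $\nu_n$-Lipschitz.
Write $\widehat g(\bm\gamma)=\sum_n\widehat g_n(\gamma_n)$.

Two virtual queues start at zero and evolve by
\begin{align}
Z_n(t+1)&=\max[Z_n(t)+\gamma_n(t)+D_n(t)-\lambda_n,\,0],\label{eq:Z}\\
W_n(t+1)&=\max[W_n(t)+e_n(t)-E_n,\,0].\label{eq:W}
\end{align}
In each slot the algorithm observes the \emph{state} $(\bm H,\bm Z,\bm W)$, sets $p_n=\min[H_n,Z_n]$, and takes three steps.
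\begin{enumerate}
\item Choose $\gamma_n\in[-1,1]$ to maximize $V\widehat g_n(\gamma_n)-Z_n\gamma_n$.
\item Choose a maximum-weight matching of queues to BSs, not necessarily perfect, where queue $n$ and BS $m$ form a pair of weight $p_n-\Delta_mW_m$.
A matched BS is active and processes the oldest task, if any, of the queue matched to it.
Let $\eta_n$ indicate that queue $n$ is matched.
\item Drop the oldest task of queue $n$ if and only if $\eta_n=0$, $H_n>0$ and $H_n\ge Z_n$.
\end{enumerate}
Ties are broken by any fixed rule that depends only on the slot and the state.
We write $R_n=\eta_n+D_n\in\{0,1\}$, so the oldest task of a non-empty queue leaves exactly when $R_n=1$.

\subsection{One-Slot Bound}
The first lemma is deterministic. We omit the slot index.

\begin{lemma}
\label{lemma:slot}
In every state,
\begin{align}
V[g^*-\widehat g(\bm\gamma)]\le\sum_n\bigl[&H_n(R_n-\lambda_n)-W_n(e_n-E_n)\notag\\
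&-Z_n(\gamma_n+D_n-\lambda_n)\bigr].
\label{eq:slot}
\end{align}
\end{lemma}
\begin{IEEEproof}
Step 1 could have chosen $\bm y$, so
\begin{equation}
V[g^*-\widehat g(\bm\gamma)]\le\sum_nZ_n(y_n-\gamma_n).
\label{eq:step1}
\end{equation}

The weight of a matching is $\sum_n(p_n\eta_n-\Delta_nW_n\mu_n)$.
View this as a linear function on the polytope of all $(\bm\eta,\bm\mu)\in[0,1]^{2N}$ with $\sum_n\eta_n=\sum_n\mu_n$.
At a vertex at least $2N-1$ coordinates are $0$ or $1$, and the equation makes the last one an integer too.
So every vertex comes from a matching, and Step 2 does at least as well as the point $(\bm y,\bm x)$.
Since $\Delta_n(\mu_n-x_n)\ge e_n-E_n$ by \eqref{eq:rates},
\begin{equation}
0\le\sum_n\bigl[p_n(\eta_n-y_n)-W_n(e_n-E_n)\bigr].
\label{eq:step2}
\end{equation}

By Step 3, $p_n<H_n$ implies $R_n=1$, and $D_n=1$ implies $p_n=Z_n$.
Also $p_n\le Z_n$ and $y_n\le\lambda_n$.
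Comparing term by term,
\begin{align*}
p_n(\eta_n-y_n)&=p_n(R_n-\lambda_n)-p_nD_n+p_n(\lambda_n-y_n)\\
&\le H_n(R_n-\lambda_n)-Z_nD_n+Z_n(\lambda_n-y_n).
\end{align*}
Insert this in \eqref{eq:step2} and add \eqref{eq:step1}.
\end{IEEEproof}

\subsection{Waiting Time Bound}
The terms of \eqref{eq:slot} that contain $Z_n$ and $W_n$ will telescope.
We bound the remaining term by counting the backlog in two ways.

\begin{lemma}
\label{lemma:count}
For every BS $n$ and every $T\ge1$,
\[
\sum_{t<T}\E\bigl[H_n(t)(R_n(t)-\lambda_n)\bigr]\le(1-\lambda_n)T.
\]
\end{lemma}
\begin{IEEEproof}
We omit the index $n$.
A task that leaves in slot $t$ has been counted in the backlog in $H(t)$ slots, ending with slot $t$.
Therefore
\begin{equation}
\sum_{t<T}H(t)R(t)\le\sum_{t<T}Q(t).
\label{eq:little}
\end{equation}
On the other hand, the queue consists of its oldest task and all later arrivals:
\begin{equation}
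Q(t)=\ind\{H(t)>0\}+\sum_{k=1}^{t}A(t-k)\,\ind\{H(t)>k\}.
\label{eq:fifo}
\end{equation}

The two factors in each summand are independent, because the algorithm does not see a task while an older one is ahead of it.
To check this, put $s=t-k$, take an arrival sequence with $H(t)>k$, and flip the bit $A(s)$.
The two runs have the same states and decisions through slot $s$.
In slots $s+1,\dots,t$ of the first run, the oldest task in this queue arrived before slot $s$.
If all earlier decisions agree, it is the oldest task in the second run too, and the rest of the state is also the same.
By induction the states agree through slot $t$.
So the event $\{H(t)>k\}$ is invariant under the flip, and is a function of the other arrival variables.

Taking expectations in \eqref{eq:fifo} gives
\begin{align*}
\E[Q(t)]&=\Pr\{H(t)>0\}+\lambda\sum_{k\ge1}\Pr\{H(t)>k\}\\
&=(1-\lambda)\Pr\{H(t)>0\}+\lambda\,\E[H(t)].
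\end{align*}
Together with \eqref{eq:little}, this proves the lemma.
\end{IEEEproof}

\subsection{Performance Analysis}
Define
\begin{gather*}
H^{max}_n=\lceil V\nu_n\rceil+2,\qquad L=\max_nH^{max}_n,\\
B=3N+\frac12\sum_n\Delta_n^2.
\end{gather*}
The next statement is \cite[Theorem 3]{he}, with an explicit constant and a finite horizon.

\begin{theorem}
\label{theorem:main}
Under the assumptions of Section \ref{section:system}, run the algorithm from empty queues with any $V>0$.
On every sample path, for all $n$ and $t$,
\begin{gather*}
Q_n(t)\le H_n(t)\le H^{max}_n,\qquad Z_n(t)\le H^{max}_n,\\
W_n(t)\le L/\Delta_n+e^1_n-E_n.
\end{gather*}
Moreover, for every $T\ge1$,
\begin{equation}
g(\bar{\bm y}(T))\ge g^*-\frac BV-\frac1T\sum_n\nu_nH^{max}_n.
\label{eq:main}
\end{equation}
In particular, $\liminf_{T\to\infty}g(\bar{\bm y}(T))\ge g^*-B/V$.
\end{theorem}

Thus no task waits more than $H^{max}_n$ slots at BS $n$.
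The energy budgets are met as well, since \eqref{eq:W} gives $\sum_{t<T}(e_n(t)-E_n)\le W_n(T)$.
Appendix \ref{appendix:main} completes the proof by checking the queue bounds and summing \eqref{eq:slot} over time.

\section{Unknown Arrival Rate}
\label{section:unknown}
The algorithm uses $\lambda_n$ only in \eqref{eq:Z}.
We now replace it there by an estimate $a_n(t)$, with $a_n(t)=0$ for $t<L$.
The estimate uses only arrivals that are at least $L$ slots old, so it reveals nothing about the tasks behind the oldest one.
This delay is taken from \cite[Section V-F]{he}.

\begin{theorem}
\label{theorem:unknown}
In the setting of Theorem \ref{theorem:main}, both of the following estimates preserve the queue bounds.

(a) If $a_n(t)$ is the average of $A_n(0),\dots,A_n(t-L)$ for $t\ge L$, then
\[
\liminf_{T\to\infty}g(\bar{\bm y}(T))\ge g^*-B/V.
\]

(b) If $a_n(t)=A_n(t-L)$ for $t\ge L$, then
\[
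\liminf_{T\to\infty}g(\bar{\bm y}(T))\ge g^*-(B+N\sqrt L)/V.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{appendix:unknown}.
\end{IEEEproof}

Rule (b) is the one in \cite{he}, where the gap is bounded by $(B'+4L)/V$ for a constant $B'$.
That bound is never below $4\max_n\nu_n$.
It follows from ours, because $N\sqrt L\le4L+N^2/16$.
Rule (a) gives the full $O(1/V)$--$O(V)$ tradeoff without knowledge of the rates.

\section{Conclusion}
\label{section:conclusion}
We proved the utility--delay tradeoff of \cite{he} from a one-slot inequality and a double count of the backlog.
The count uses only FIFO order, independent Bernoulli arrivals, and the fact that decisions ignore the tasks behind the oldest one.
We do not know whether the gap in Theorem \ref{theorem:unknown}(b) can be improved to $O(1/V)$.

\appendices
\section{Proof of Theorem \ref{theorem:main}}
\label{appendix:main}
\emph{Queue bounds.}
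Suppose a sequence starts at $0$, rises by at most $c\ge0$ per slot, and does not rise while it exceeds $\theta\ge0$.
Then it never exceeds $\theta+c$.
We apply this three times.
\begin{itemize}
\item $Z_n$ rises by at most $2$.
If $Z_n>V\nu_n$, the objective of Step 1 is strictly decreasing, so $\gamma_n=-1$ and $Z_n$ does not rise.
\item The integer $H_n$ rises by at most $1$.
If $H_n>H^{max}_n-1$, then $H_n\ge Z_n$, so the oldest task leaves.
Any successor arrived at least one slot later, so $H_n$ does not rise.
\item $W_n$ rises by at most $e^1_n-E_n$.
If $W_n>L/\Delta_n$, every pair containing BS $n$ has negative weight, so this BS is idle and $W_n$ does not rise.
\end{itemize}
The bound $Q_n\le H_n$ follows from \eqref{eq:fifo}.

\emph{Utility bound.}
If $X(0)=0$ and $X(t+1)=\max[X(t)+u(t),0]$, then summing $X(t+1)^2\le(X(t)+u(t))^2$ gives
\begin{equation}
-\sum_{t<T}X(t)u(t)\le\frac12\sum_{t<T}u(t)^2.
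\label{eq:telescope}
\end{equation}
This applies to $Z_n$ with $|u|\le2$ and to $W_n$ with $|u|\le\Delta_n$.
Sum \eqref{eq:slot} over $t<T$ and take expectations.
By Lemma \ref{lemma:count} and \eqref{eq:telescope}, BS $n$ contributes at most $(1+2+\Delta_n^2/2)T$.
With $\bar{\bm\gamma}=\frac1T\sum_{t<T}\E[\bm\gamma(t)]$, Jensen's inequality yields
\[
\widehat g(\bar{\bm\gamma})\ge\frac1T\sum_{t<T}\E[\widehat g(\bm\gamma(t))]\ge g^*-\frac BV.
\]
By \eqref{eq:Z}, $\sum_{t<T}(\gamma_n(t)+D_n(t)-\lambda_n)\le Z_n(T)$, so
\begin{equation}
\bar\gamma_n\le\bar y_n(T)+H^{max}_n/T.
\label{eq:gamma}
\end{equation}
Only tasks that have arrived are dropped, so $\bar y_n(T)$ lies in $[0,1]$, where $\widehat g_n=g_n$.
As $\widehat g_n$ is non-decreasing and $\nu_n$-Lipschitz, \eqref{eq:main} follows.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{theorem:unknown}}
\label{appendix:unknown}
The proof of the queue bounds is unchanged, since $a_n(t)\ge0$.
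Lemma \ref{lemma:slot} does not involve \eqref{eq:Z}.
In Lemma \ref{lemma:count}, the event $\{H(t)>k\}$ is empty for $k\ge L$.
For $k<L$, no estimate up to slot $t$ uses the flipped bit $A(t-k)$, so the same induction applies.
Inequality \eqref{eq:gamma} still holds because $\E[a_n(t)]\le\lambda_n$.

In \eqref{eq:telescope} we now take $u=\gamma_n+D_n-a_n$, and again $|u|\le2$.
The only change is therefore that $B$ in \eqref{eq:main} becomes $B+\sum_nC_n(T)/T$, where
\[
C_n(T)=\sum_{t<T}\E\bigl[Z_n(t)(\lambda_n-a_n(t))\bigr].
\]

(a) For $t\ge L$, the variance of the average gives $\E|\lambda_n-a_n(t)|\le(t-L+1)^{-1/2}$.
Since $0\le Z_n\le L$, we get $C_n(T)/T\to0$.

(b) Omit $n$, let $T>L$, and put $\xi(s)=\lambda-A(s)$.
The first $L$ terms of $C(T)$ total at most $L^2$.
The variable $Z(s)$ is determined by the arrivals before slot $s$, so $\E[Z(s)\xi(s)]=0$.
The other terms therefore total
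\begin{align*}
&\sum_{s=0}^{T-L-1}\E\bigl[(Z(s+L)-Z(s))\,\xi(s)\bigr]\\
&\qquad=\sum_{\tau=0}^{T-2}\E\Bigl[(Z(\tau+1)-Z(\tau))\sum_{s\in I_\tau}\xi(s)\Bigr],
\end{align*}
where $I_\tau$ consists of the $s\in\{0,\dots,T-L-1\}$ with $\tau-L<s\le\tau$.
Each increment of $Z$ is at most $2$ in absolute value.
Each inner sum has mean zero and variance at most $L/4$, so its expected absolute value is at most $\sqrt L/2$.
Hence $C(T)\le L^2+T\sqrt L$, which proves (b).
\hfill$\blacksquare$

\end{document}
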